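# A short proof of consistency for the robust knowledge gradient under a Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers the consistency of the robust knowledge gradient algorithm of Le and Branke. The domain is compact, the objective is drawn from the Gaussian process prior used by the algorithm, and the objective and its robust version have continuous sample paths. Differences of the robust objective must also be determined by the objective on the domain. This condition holds in the disturbance models of Le and Branke, and no algorithm is consistent without it. Under these assumptions, a short proof shows that the opportunity cost tends to zero almost surely and in mean. It combines one elementary inequality with an orthogonality argument and scalar martingale convergence. No limiting posterior is constructed, and the correlation bound of the original theorem is not needed.

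**Keywords:** Gaussian process; Bayesian optimization; knowledge gradient; robustness; consistency

## 1. Introduction

The task studied here is to optimize an expensive and noisy function when the chosen solution will be disturbed on implementation. A solution is then judged by its average performance over the disturbances.

For this task, Le and Branke (2022) use the robust Knowledge Gradient (rKG), which samples where one more observation is expected to improve the final recommendation most. Such a rule looks only one step ahead, so it could conceivably neglect part of the domain for ever. Their Theorem 4.1 states that the recommendation nevertheless converges to the robust optimum. It assumes a compact domain, positive noise variance, a Gaussian Process (GP) model and an asymptotic bound on posterior correlations.

Existing proofs of such results on continuous domains study where the samples accumulate, or how the posterior distribution converges. The proof below does neither. The contributions are the following.

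- Consistency is proved in one lemma and three short steps, for a correctly specified prior with continuous paths and under the identifiability condition (A2) of Section 3. Neither the correlation bound nor positive noise is required.
- Condition (A2) is verified for the disturbance models of Le and Branke and is shown to be necessary, so it excludes no case in which consistency holds.
- The result is extended to the discretized acquisition function, provided that the discretization is refined or redrawn so as to reach every part of the domain.

Section 2 reviews earlier proofs and Section 3 fixes the model. Section 4 contains the theorem and its complete proof. Section 5 treats necessity and discretization, and Section 6 concludes. Supplementary arguments are in the appendices.

## 2. Literature review

Frazier, Powell, and Dayanik (2009) prove convergence of the Knowledge Gradient (KG) for finitely many correlated alternatives. Scott, Frazier, and Powell (2011) analyse an approximation for continuous parameters through accumulation points of the samples. Pearce, Poloczek, and Branke (2019) bound the limiting loss when KG is applied to a finite subset of the domain. Le and Branke (2022) report that their proof combines the techniques of these last two articles. It is given in an online supplement, which was not available for this work and is not used.

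Bect, Bachoc, and Ginsbourger (2019) prove consistency of KG for any continuous GP on a compact space, allowing zero noise and inexact maximization of the acquisition function. They observe that the residual uncertainty is a supermartingale, show that the posterior converges to a Gaussian measure, and identify the measures for which a further sample has no value. Toscano-Palmerin and Frazier (2018) obtain convergence in expectation for an objective averaged over finitely many environments.

The closest work is that of Buckingham, Rojas Gonzalez, and Branke (2023) and Buckingham, Couckuyt, and Branke (2024), who adapt the supermartingale argument to multi-objective and two-stage problems. The second article covers objectives averaged over a compact set of environments. Its proof shows that the acquisition function tends to zero uniformly, and that the posterior mean and covariance converge uniformly, using martingales in Banach spaces. The two facts are combined to show that the limiting mean equals the objective up to a constant.

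Several ideas below come from this literature. Step 1 of the proof is the supermartingale argument of Bect, Bachoc, and Ginsbourger (2019), taken in expectation, and the aim of learning the objective up to a constant is also theirs. Bounding KG from below with a few alternatives is familiar from Scott, Frazier, and Powell (2011). Step 3 is a standard approximation on a finite net.

The simplification lies between these steps. Lemma 4.2 holds after finitely many samples and is *linear* in its random terms, so it can be averaged over the data. Only sequences of real numbers and real-valued martingales then have to converge. This removes the limiting posterior, the convergence of covariance kernels, and the passage to the limit inside the acquisition function.

## 3. Problem definition

Let $X\subset\mathbb R^D$ be non-empty and compact. The goal is to maximize the robustness function

$$F(x)=\int f(x+\delta)\,\mathbb P[\delta]\,\mathrm d\delta,\qquad x\in X. \tag{1}$$

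Samples are taken sequentially at points $x^n\in X$ and return $y^n=f(x^n)+\sigma_\epsilon(x^n)\epsilon^n$. The function $\sigma_\epsilon\ge0$ is known and measurable. The $\epsilon^n$ are independent standard normal variables, independent of $f$. A recommendation $x$ has opportunity cost

$$\mathrm{OC}(x)=\max_X F-F(x).$$

Let $H$ be the closure in $L^2$ of the linear span of the random variables $1$ and $f(x)$, $x\in X$. The proof uses (1) only through two assumptions.

**(A1)** The processes $f$ and $F$ on $X$ are jointly Gaussian with continuous sample paths. Their law is the prior used by the algorithm, with fixed hyperparameters.

**(A2)** $F(a)-F(b)\in H$ for all $a,b\in X$.

Assumption (A1) makes precise the hypothesis that $f$ is modelled by a GP. Assumption (A2) says that complete knowledge of $f$ on $X$ would suffice to compare solutions. It needs checking because $x+\delta$ may leave $X$. Le and Branke (2022) handle this in three ways: by capping a uniform disturbance at the boundary, by assigning the value zero outside $X$, and by extending the GP beyond $X$. All three are covered.

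**Proposition 3.1.** *Let $f$ be drawn from the algorithm's prior. Then (A1) and (A2) hold in each of the following cases.*

*(a) The GP $f$ has continuous paths on $X$, and $F(x)=\int_X f\,\mathrm dP_x$ for finite measures $P_x$ that depend weakly continuously on $x$. This includes capped uniform disturbances on a box, and normal disturbances with $f$ set to zero outside $X$.*

*(b) The GP $f$ has constant mean and squared-exponential kernel on $\mathbb R^D$, the set $X$ has an interior point, and $F$ is given by (1) for an arbitrary disturbance distribution.*

The verification is in Appendix A.

## 4. Methodology

### 4.1. Gaussian process

Let $\mathcal F^n$ be the history after $n$ samples. Write $\mathbb E_n$ and $\mathrm{Cov}_n$ for expectation and covariance under the posterior, and $\mathbb E_\infty$ for conditional expectation given the entire history. The prior kernel of $f$ is $\Sigma_0$, and its posterior mean and kernel are $\mu^n$ and $\Sigma^n$. The robust mean is the continuous function $M^n(x)=\mathbb E_nF(x)$.

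Besides the usual GP update (Rasmussen and Williams 2006), two classical facts are used. Here $\|\cdot\|$ is the maximum norm on $X$.

- A GP with continuous paths on a compact set has a square-integrable maximum norm (Fernique 1970). Put $B=\mathbb E\|F\|$. Since $\|M^n\|\le\mathbb E_n\|F\|$, it follows that $\mathbb E\|M^n\|\le B$.
- For every real random variable $V\in L^2$, $\mathbb E_nV\to\mathbb E_\infty V$ almost surely and in $L^2$ (Williams 1991, Chapters 12 and 14).

### 4.2. Robust knowledge gradient

Put

$$\nu_n(x)=\sqrt{\Sigma^n(x,x)+\sigma_\epsilon(x)^2}\;\le\;\nu(x):=\sqrt{\Sigma_0(x,x)+\sigma_\epsilon(x)^2}.$$

A sample at $x$ changes the robust mean to $M^n(\cdot)+\tilde\Sigma^n(\cdot,x)Z$, where $Z$ is standard normal given $\mathcal F^n$ and

$$\mathrm{Cov}_n(F(u),f(x))=\nu_n(x)\,\tilde\Sigma^n(u,x). \tag{2}$$

If $\nu_n(x)=0$, set $\tilde\Sigma^n(\cdot,x)=0$. The acquisition function is

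$$\mathrm{rKG}^n(x)=\mathbb E_Z\Big[\max_{u\in X}\big\{M^n(u)+\tilde\Sigma^n(u,x)Z\big\}\Big]-\max_XM^n. \tag{3}$$

It is non-negative, because $u$ may be held at a maximizer of $M^n$.

After $n_0$ initial samples, the algorithm chooses $x^{n+1}$ so that

$$\mathrm{rKG}^n(x^{n+1})\ge\sup_{x\in X}\mathrm{rKG}^n(x)-\eta_n, \tag{4}$$

where the numbers $\eta_n\ge0$ tend to zero. It recommends $x_r^n\in\arg\max_XM^n$. Both choices are $\mathcal F^n$-measurable. Taking $\eta_n=0$ gives Algorithm 1 of Le and Branke (2022).

### 4.3. Consistency of the algorithm

**Theorem 4.1.** *Let $X$ be compact and let (A1) and (A2) hold. Under rule (4), $\mathrm{OC}(x_r^n)\to0$ almost surely and in mean. Almost surely, the distance from $x_r^n$ to the set of maximizers of $F$ tends to zero. In particular, $x_r^n$ converges to the robust optimum whenever this is unique.*

With Proposition 3.1, this gives Theorem 4.1 of Le and Branke (2022), without their correlation condition (11) and without positive noise.

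The proof rests on one observation. If a sample at $x$ is correlated with $F(a)-F(b)$, then a sufficiently extreme outcome makes it worthwhile to switch to $a$ or to $b$. Let $\varphi$ be the standard normal density.

**Lemma 4.2.** *Under (A1), for all $a,b,x\in X$ and $t>0$,*

$$\big|\mathrm{Cov}_n\big(F(a)-F(b),f(x)\big)\big|\le\nu(x)\left(\frac{\mathrm{rKG}^n(x)}{\varphi(t)}+\frac{4\|M^n\|}{t}\right). \tag{5}$$

*Proof.* In (3), replace the maximizing $u$ by $a$ if $Z>t$, by $b$ if $Z<-t$, and by $x_r^n$ otherwise. The expectations of $Z$ over these three events are $\varphi(t)$, $-\varphi(t)$ and $0$. With $p=\Pr(Z>t)$, this gives

$$\mathrm{rKG}^n(x)\ge\varphi(t)\big(\tilde\Sigma^n(a,x)-\tilde\Sigma^n(b,x)\big)-p\,\big(2M^n(x_r^n)-M^n(a)-M^n(b)\big).$$

Since $tp\le\mathbb E[Z;Z>t]=\varphi(t)$, the subtracted term is at most $4\varphi(t)\|M^n\|/t$. Divide by $\varphi(t)$, and use (2) and $\nu_n\le\nu$. Exchanging $a$ and $b$ gives the absolute value. $\square$

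*Proof of Theorem 4.1.*

**Step 1: the expected gain vanishes.** By definition, $\mathrm{rKG}^n(x^{n+1})=\mathbb E_n\max M^{n+1}-\max M^n$. Therefore

$$\sum_{n=n_0}^{N-1}\mathbb E\,\mathrm{rKG}^n(x^{n+1})=\mathbb E\max M^N-\mathbb E\max M^{n_0}\le2B.$$

The terms are non-negative, so they tend to zero. By (4), $\mathbb E\,\mathrm{rKG}^n(x)\to0$ for every $x\in X$.

**Step 2: every difference is learned.** Fix $a,b\in X$, and put $G=F(a)-F(b)$ and $R=G-\mathbb E_\infty G$. Taking expectations in (5) gives, for $x\in X$ and $t>0$,

$$\big|\mathbb E[(G-\mathbb E_nG)f(x)]\big|=\big|\mathbb E\,\mathrm{Cov}_n(G,f(x))\big|\le\nu(x)\left(\frac{\mathbb E\,\mathrm{rKG}^n(x)}{\varphi(t)}+\frac{4B}{t}\right).$$

Let $n\to\infty$ and then $t\to\infty$. Since $G-\mathbb E_nG\to R$ in $L^2$, it follows that

$$\mathbb E[Rf(x)]=0\qquad\text{for all }x\in X. \tag{6}$$

Also $\mathbb ER=0$. Thus $R$ is orthogonal to $H$, which contains $G$ by (A2). By construction $R$ is orthogonal to $\mathbb E_\infty G$ as well, so $\mathbb ER^2=0$. Hence $\mathbb E_nG\to G$ almost surely. In terms of the error $e^n=F-M^n$, this says that $e^n(a)-e^n(b)\to0$ almost surely.

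**Step 3: from pairs to the whole domain.** For $h>0$, choose a finite set $S\subset X$ that has a point within distance $h$ of every point of $X$. Let

$$w_h=\max\{|F(u)-F(v)|:u,v\in X,\ |u-v|\le h\}.$$

Moving a point by at most $h$ changes $e^n$ by at most $w_h+\mathbb E_nw_h$. If $x^*$ maximizes $F$, then $M^n(x^*)\le M^n(x_r^n)$, and so

$$\mathrm{OC}(x_r^n)\le e^n(x^*)-e^n(x_r^n)\le\max_{a,b\in S}\big(e^n(a)-e^n(b)\big)+2w_h+2\,\mathbb E_nw_h.$$

The finite maximum tends to zero almost surely by Step 2, and $\mathbb E_nw_h\to\mathbb E_\infty w_h$ almost surely. Consequently

$$\mathbb E\Big[\limsup_n\mathrm{OC}(x_r^n)\Big]\le4\,\mathbb Ew_h.$$

As $h\to0$, the right side tends to zero, because $F$ is uniformly continuous and $w_h\le2\|F\|$. Thus $\mathrm{OC}(x_r^n)\to0$ almost surely. Convergence in mean follows from $0\le\mathrm{OC}\le2\|F\|$. Finally, every limit point of $(x_r^n)$ maximizes $F$ by continuity, and compactness gives the assertion about distances. $\square$

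## 5. Scope of the result

### 5.1. Necessity of identifiability

Condition (A2) does not appear in the original statement, but it is forced by the conclusion.

**Proposition 5.1.** *Suppose that (A1) holds and (A2) fails. There is a constant $c>0$ such that every algorithm sampling in $X$ has expected opportunity cost at least $c$, whatever its budget. Its opportunity cost does not tend to zero in probability.*

The proof is in Appendix B. Under (A1), therefore, rKG is consistent whenever any algorithm is.

### 5.2. Discretized acquisition function

In computations, Le and Branke (2022, Equation (8)) approximate (3) by taking both maxima over $A^n\cup\{x\}$, where $A^n\subset X$ is finite. Denote this approximation by $K^n(x)$. The set $A^n$ may depend on the past and on fresh independent randomness. It is included in $\mathcal F^n$, and $\mathcal F^n_-$ denotes the history just before it is drawn.

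**Proposition 5.2.** *Let (A1) and (A2) hold. Suppose that for each $a\in X$ and $h>0$ there is a constant $c>0$ such that, for all large $n$, almost surely*

$$\Pr\big(A^n\text{ has a point within distance }h\text{ of }a\mid\mathcal F^n_-\big)\ge c. \tag{7}$$

*Then the conclusions of Theorem 4.1 hold with $K^n$ in place of $\mathrm{rKG}^n$ in (4).*

The proof is in Appendix C. Condition (7) holds for deterministic grids whose mesh tends to zero. On a box, it also holds if $A^n$ contains a fresh Latin hypercube sample of any size, since each of its points is uniformly distributed. No claim is made for a discretization that stays fixed or consists only of past samples.

## 6. Conclusion

For a correctly specified continuous GP on a compact domain, rKG is consistent exactly when differences of the robustness function are determined by the objective on that domain. The proof needs only that the expected gains are summable, that small gains force small covariances, and that an error orthogonal to everything observable must vanish.

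The result is Bayesian, holding for almost every function drawn from the prior. It does not address hyperparameters that are re-estimated during the run, or quantile and worst-case measures of robustness. These would be natural subjects for further work.

## Appendix A. Proof of Proposition 3.1

In both cases $F(a)\in L^2$, by the Cauchy–Schwarz inequality. Elements of $H$ are jointly Gaussian, so it suffices to show that $F$ has continuous paths and that $F(a)\in H$. For the latter, take any $R\in L^2$ orthogonal to $H$ and put $q(u)=\mathbb E[Rf(u)]$, so that $q=0$ on $X$. It must be shown that $\mathbb E[RF(a)]=0$.

**(a)** Weak continuity of $P_x$ makes $F$ continuous, and Fubini's theorem gives $\mathbb E[RF(a)]=\int_Xq\,\mathrm dP_a=0$. In the two examples, $P_x$ has a density that depends continuously on $x$ in $L^1(X)$, which implies weak continuity.

**(b)** The process $f$ is stationary and is taken with continuous paths. Hence $\mathbb E\max_{x\in X}|f(x+\delta)|$ is finite and does not depend on $\delta$. Almost surely, this maximum is therefore integrable over the disturbance, and $F$ is continuous by dominated convergence.

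The function $q$ is real analytic. This property of the squared-exponential kernel is well known (see Steinwart and Christmann 2008, Section 4.4), and can be seen as follows. Write

$$\Sigma_0(u,v)=\int e^{i\omega\cdot(u-v)}\,\Lambda(\mathrm d\omega),$$

where $\Lambda$ is a multiple of a normal distribution. The map $f(u)-\mathbb Ef(u)\mapsto e^{i\omega\cdot u}$ extends to a linear isometry into $L^2(\Lambda)$. Since $\mathbb ER=0$, the Riesz representation theorem gives $g\in L^2(\Lambda)$ with

$$q(u)=\int e^{i\omega\cdot u}g(\omega)\,\Lambda(\mathrm d\omega).$$

By Cauchy–Schwarz, $\int e^{\rho|\omega|}|g|\,\mathrm d\Lambda<\infty$ for every $\rho$, so $q$ extends to an entire function. It vanishes on a non-empty open subset of $\mathbb R^D$, and hence everywhere. Fubini's theorem now gives $\mathbb E[RF(a)]=\int q(a+\delta)\,\mathbb P[\delta]\,\mathrm d\delta=0$. $\square$

## Appendix B. Proof of Proposition 5.1

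Let $\mathcal G$ be generated by $f$ on $X$, the noise variables and any independent randomness used by the algorithm. Let $\bar F=\mathbb E[F\mid\mathcal G]$, taken with continuous paths. By joint Gaussianity, $\bar F(a)$ is the orthogonal projection of $F(a)$ onto $H$, and $W=F-\bar F$ is a centred GP independent of $\mathcal G$.

Let $u$ be the lexicographically smallest maximizer of $\bar F$, which does not depend on the algorithm. Every recommendation $x_r$ is $\mathcal G$-measurable, so

$$\mathbb EF(x_r)=\mathbb E\bar F(x_r)\le\mathbb E\bar F(u)=\mathbb EF(u).$$

Thus $\mathbb E\,\mathrm{OC}(x_r)\ge c:=\mathbb E\,\mathrm{OC}(u)$.

If (A2) fails, then $W(a)-W(b)$ has positive variance for some $a,b$. Given $\mathcal G$, at least one of $F(a)-F(u)$ and $F(b)-F(u)$ is then a non-degenerate normal variable, and is positive with positive probability. Hence $c>0$. Since $\mathrm{OC}\le2\|F\|$, convergence to zero in probability would imply convergence in mean, which is impossible. $\square$

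## Appendix C. Proof of Proposition 5.2

It suffices to establish (6), because the rest of the proof of Theorem 4.1 does not involve the sampling rule.

First, $0\le K^n(x^{n+1})\le\mathbb E_n\|M^{n+1}-M^n\|$. With $S$ and $w_h$ as in Step 3,

$$\mathbb E\|M^{n+1}-M^n\|\le\sum_{a\in S}\mathbb E|M^{n+1}(a)-M^n(a)|+2\,\mathbb Ew_h.$$

The finite sum tends to zero by martingale convergence, and $h$ is arbitrary. By the sampling rule, $\mathbb EK^n(x)\to0$ for every $x\in X$.

Next, fix $a,x\in X$ and $h>0$, and put $C_n(a)=\mathrm{Cov}_n(F(a)-F(x),f(x))$. Let $E_n$ be the event that some $a'\in A^n$ lies within distance $h$ of $a$. The proof of Lemma 4.2 applies with $A^n\cup\{x\}$ in place of $X$, using a maximizer of $M^n$ over that set. Applying it to the pair $a',x$ shows that, on $E_n$,

$$|C_n(a)|\le\nu(x)\left(\frac{K^n(x)}{\varphi(t)}+\frac{4\|M^n\|}{t}\right)+\mathbb E_n\big[w_h\,|f(x)-\mu^n(x)|\big],$$

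where the last term bounds $|\mathrm{Cov}_n(F(a)-F(a'),f(x))|$.

Drawing $A^n$ does not change the posterior, so every term here except $K^n(x)$ is $\mathcal F^n_-$-measurable. Multiply by $\mathbf 1_{E_n}/\Pr(E_n\mid\mathcal F^n_-)$, which has conditional mean one and is at most $1/c$ for large $n$. Taking expectations and using Cauchy–Schwarz gives

$$\mathbb E|C_n(a)|\le\nu(x)\left(\frac{\mathbb EK^n(x)}{c\,\varphi(t)}+\frac{4B}{t}\right)+\sqrt{\Sigma_0(x,x)\,\mathbb Ew_h^2}.$$

Let $n\to\infty$, then $t\to\infty$, and then $h\to0$. Since $w_h\le2\|F\|\in L^2$, this yields $\mathbb E|C_n(a)|\to0$ for every $a\in X$. Finally, for $G=F(a)-F(b)$,

$$\mathbb E[(G-\mathbb E_nG)f(x)]=\mathbb E[C_n(a)-C_n(b)]\to0,$$

which proves (6). $\square$
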